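\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\onebf}{\mathbf{1}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short derivation of the moments of the $A_n$ lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the formula of McKilliam, Subramanian, Viterbo and Clarkson for the even moments of the Voronoi cell of the root lattice $A_n$. The proof covers every dimension and every even order. It also reduces their triple sum to a single sum and recovers their five displayed closed forms by hand.
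\end{abstract}

\section{Introduction}\label{sec:intro}

The error probability of a lattice decoder in Gaussian noise is determined by the even moments of the Voronoi cell. Conway and Sloane found the second moments of the root lattices~\cite{CS82}. For $A_n$, McKilliam, Subramanian, Viterbo and Clarkson found all the even moments~\cite{MSVC}, and theirs is the only proof of their formula that we know. They identify the cell with a projection of the $(n+1)$-dimensional cube, using a volume formula from~\cite{BGK}. They lift the integral to that cube and divide by the lengths of the fibres. This introduces an extra variable and a singular weight, which are later removed with an identity for the incomplete beta function.

Here we integrate in the cell itself. Once the smallest coordinate of a point is subtracted from the others, the cell becomes $n+1$ copies of $[0,1]^n$ and the Jacobian is constant. Each moment is then the integral of a polynomial over a cube, and the formula follows by scaling out the largest coordinate and expanding. The projection theorem, the volume formula, the weight and the beta function are not needed. Starting from the definition of the cell, we use only linear algebra, changes of variables and the multinomial theorem.

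The geometric ingredients are known, although we prove all that we use. The inequalities defining the cell are classical~\cite[Ch.~21]{SPLAG}, and its facets are described by Koca et al.~\cite{Koca}. Kim derives the dissection into $n+1$ parallelepipeds from the action of the Weyl group and uses it to find the volume~\cite[Lemma~5, Corollary~3]{Kim}. Scaling out a coordinate is a case of the standard reduction of a homogeneous integral to the facets of a polytope~\cite{CS82,Lasserre}. The idea of sorting points by their extreme coordinates, the polynomial that is finally expanded, and the binomial argument for the recursion all appear in~\cite{MSVC}. Our contribution is the direct route from the cell to that polynomial, and the shorter formulae found along it.

Section~\ref{sec:lattices} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:An} describes the cell, Section~\ref{sec:integrate} transfers integrals to the cube, and Section~\ref{sec:moments} completes the proof of the moment formula. Closed forms in $n$ are obtained in Section~\ref{sec:closed}, with the arithmetic for small orders in the appendix.

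\section{Lattices and lattice decoding}\label{sec:lattices}

Let $\Lambda$ be an $n$-dimensional lattice in a Euclidean space. Its \emph{Voronoi cell} $\vor(\Lambda)$ consists of those $\xbf$ in the span of $\Lambda$ with $\|\xbf\|\le\|\xbf-\vbf\|$ for all $\vbf\in\Lambda$. With a prime denoting the transpose, this condition is
\begin{equation}\label{eq:vor}
2\xbf'\vbf\le\|\vbf\|^2\qquad\text{for all }\vbf\in\Lambda .
\end{equation}
Integrals over the cell are taken with respect to $n$-dimensional volume, so conventions about its boundary do not matter.

Suppose that a lattice point is perturbed within the span by white Gaussian noise of variance $\sigma^2>0$ per dimension. The nearest lattice point is the correct one with probability
\[
P_C=\frac{1}{(2\pi\sigma^2)^{n/2}}\int_{\vor(\Lambda)}e^{-\|\xbf\|^2/2\sigma^2}d\xbf
=\frac{1}{(2\pi\sigma^2)^{n/2}}\sum_{m=0}^\infty\frac{(-1)^m}{(2\sigma^2)^m\,m!}\int_{\vor(\Lambda)}\|\xbf\|^{2m}d\xbf ,
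\]
since the exponential series converges uniformly on the cell. This expansion is the reason given in~\cite{MSVC} for studying the \emph{moments}
\[
M_n(m)=\int_{\vor(A_n)}\|\xbf\|^{2m}d\xbf .
\]

\section{The main result}\label{sec:main}

For nonnegative integers $n,c,d$ define $G(n,c,d)$ by
\begin{equation}\label{eq:rec}
G(n,c,d)=\sum_{i=0}^{c}\sum_{j=0}^{d}\binom{c}{i}\binom{d}{j}\frac{G(n-1,c-i,d-j)}{2i+j+1}\qquad(n\ge1),
\end{equation}
starting from $G(0,0,0)=1$ and $G(0,c,d)=0$ for $(c,d)\ne(0,0)$. This gives $G(1,c,d)=1/(2c+d+1)$ and $G(n,0,0)=1$, which are the initial conditions of~\cite{MSVC}. Also put
\[
H(n,m,k,a,b)=\frac{(n+1)^{m-a}\,a!\,(m-k)!\,b!\,(k-a-b)!}{2^b\,n^{m-k}} .
\]

\begin{theorem}[McKilliam, Subramanian, Viterbo and Clarkson]\label{thm:main}
For all integers $n\ge1$ and $m\ge0$,
\begin{equation}\label{eq:main}
\frac{M_n(m)}{m!}=\frac{n\sqrt{n+1}}{n+2m}\sum_{k=0}^{m}\sum_{a=0}^{k}\sum_{b=0}^{k-a}\frac{G(n-1,a,2k-2a-b)}{(-1)^{k-a}H(n,m,k,a,b)} .
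\end{equation}
\end{theorem}

For the same $n$ and $m$, our argument also gives the single sum
\begin{equation}\label{eq:single}
M_n(m)=\sqrt{n+1}\,\sum_{j=0}^{m}\binom{m}{j}\frac{(-1)^j\,G(n,m-j,2j)}{(n+1)^j}.
\end{equation}

In~\cite{MSVC} the recursion is solved for fixed $m$ with $z$-transforms and computer algebra, and the results are displayed for $m\le4$. The first is $M_n(0)=\sqrt{n+1}$. The next theorem gives the other four in factored form, together with the shape of the answer for every $m\ge1$.

\begin{theorem}\label{thm:closed}
For each integer $m\ge1$ there is a polynomial $p_m$ of degree $2m-2$, with rational coefficients, such that
\[
M_n(m)=\frac{n\,(n+2m+1)\,p_m(n)}{(n+1)^{m-1/2}}\qquad\text{for all }n\ge1 .
\]
In particular,
\begin{gather*}
p_1=\frac1{12},\qquad p_2=\frac{5n^2+9n+10}{720},\qquad
p_3=\frac{35n^4+154n^3+345n^2+266n+280}{60480},\\
p_4=\frac{175n^6+1365n^5+4961n^4+8575n^3+12168n^2+2660n+10416}{3628800}.
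\end{gather*}
\end{theorem}

\section{The lattice $A_n$ and its Voronoi cell}\label{sec:An}

Write $\onebf$ for a vector of ones and $\ebf_i$ for the $i$th standard basis vector. Let $Z=\{\xbf\in\reals^{n+1}:\xbf'\onebf=0\}$. The lattice $A_n$ is $\ints^{n+1}\cap Z$, and it spans $Z$.

\begin{lemma}\label{lem:cell}
A point $\xbf\in Z$ lies in $\vor(A_n)$ if and only if $x_i-x_j\le1$ for all $i,j$.
\end{lemma}
\begin{proof}
Taking $\vbf=\ebf_i-\ebf_j$ in~\eqref{eq:vor} shows that the inequalities are necessary. If they hold, then all the $x_i$ lie within $\frac12$ of some number $\mu$. Each $\vbf\in A_n$ has integer entries with sum zero, so
\[
2\xbf'\vbf=\sum_i 2(x_i-\mu)v_i\le\sum_i|v_i|\le\|\vbf\|^2 .\qedhere
\]
\end{proof}

\section{Integrating over the cell}\label{sec:integrate}

For a vector $\ubf$ of any length put $s_1(\ubf)=\sum_i u_i$ and $s_2(\ubf)=\sum_i u_i^2$. On $\reals^n$ define the quadratic form
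\[
q(\ubf)=s_2(\ubf)-\frac{s_1(\ubf)^2}{n+1}.
\]

\begin{lemma}\label{lem:cube}
For all integers $n\ge1$ and $m\ge0$,
\[
M_n(m)=\sqrt{n+1}\int_{[0,1]^n}q(\ubf)^m\,d\ubf .
\]
\end{lemma}
\begin{proof}
Split the cell into $n+1$ pieces according to which coordinate is smallest. Ties have volume zero, and by symmetry the pieces contribute equally. Use the linear coordinates $u_i=x_i-x_{n+1}$, $1\le i\le n$, on $Z$. By Lemma~\ref{lem:cell}, the piece where $x_{n+1}$ is smallest is exactly $\ubf\in[0,1]^n$. The inverse map is
\[
\xbf=(\ubf,0)-\frac{s_1(\ubf)}{n+1}\onebf,
\]
so $\|\xbf\|^2=q(\ubf)$. The Gram matrix of this map is therefore the matrix of $q$, namely the $n\times n$ matrix $\mathbf{I}-\onebf\onebf'/(n+1)$. Its eigenvalues are $1,\dots,1,\frac1{n+1}$, so $d\xbf=d\ubf/\sqrt{n+1}$. Adding the $n+1$ pieces gives the result.
\end{proof}

\begin{example}[The volume and the second moment]
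Taking $m=0$ gives $M_n(0)=\sqrt{n+1}$. The integrals of $s_2$ and $s_1^2$ over the cube are $\frac n3$ and $\frac n3+\frac{n(n-1)}4$, so taking $m=1$ gives the value $M_n(1)=n(n+3)/(12\sqrt{n+1})$ of Conway and Sloane~\cite{CS82}.
\end{example}

\section{Evaluating the moments}\label{sec:moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First observe that
\begin{equation}\label{eq:G}
G(n,c,d)=\int_{[0,1]^n}s_2(\ubf)^c\,s_1(\ubf)^d\,d\ubf .
\end{equation}
For $n=0$ this is the initial condition: the cube is a single point of mass one, both sums are empty, and $0^0=1$. For $n\ge1$ write $\ubf=(\wbf,t)$, expand $(s_2(\wbf)+t^2)^c(s_1(\wbf)+t)^d$ by the binomial theorem, and use $\int_0^1t^{2i+j}dt=1/(2i+j+1)$. This shows that the integrals satisfy~\eqref{eq:rec}, which proves~\eqref{eq:G}.

Next, let $g$ be a symmetric polynomial in $n$ variables that is homogeneous of degree $2m$. Split the cube according to which coordinate is largest. On the part where $u_n$ is largest, put $\ubf=t(\wbf,1)$ with $t\in[0,1]$ and $\wbf\in[0,1]^{n-1}$. Then $d\ubf=t^{n-1}dt\,d\wbf$ and $g(\ubf)=t^{2m}g(\wbf,1)$, so
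\begin{equation}\label{eq:scale}
\int_{[0,1]^n}g(\ubf)\,d\ubf=\frac{n}{n+2m}\int_{[0,1]^{n-1}}g(\wbf,1)\,d\wbf .
\end{equation}
Take $g=q^m$ and abbreviate $s_i=s_i(\wbf)$. Since $q(\wbf,1)=s_2+1-(s_1+1)^2/(n+1)$, Lemma~\ref{lem:cube} becomes
\[
M_n(m)=\frac{n\sqrt{n+1}}{n+2m}\int_{[0,1]^{n-1}}\left(\frac{n}{n+1}+s_2-\frac{2s_1}{n+1}-\frac{s_1^2}{n+1}\right)^{m}d\wbf .
\]
In the multinomial expansion of the integrand, the term in which the four summands have exponents $m-k$, $a$, $b$ and $k-a-b$ is
\[
\frac{m!\,(-1)^{k-a}}{H(n,m,k,a,b)}\;s_2^{\,a}\,s_1^{\,2k-2a-b}.
\]
Integrating each term by~\eqref{eq:G} gives~\eqref{eq:main}.
\end{proof}

The single sum~\eqref{eq:single} does not need the scaling step. Expand $q^m$ in Lemma~\ref{lem:cube} by the binomial theorem and apply~\eqref{eq:G}.

\section{Closed forms for fixed $m$}\label{sec:closed}

The closed forms come from using~\eqref{eq:scale} one dimension higher.

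\begin{proof}[Proof of Theorem~\ref{thm:closed}]
For $\ybf\in\reals^{n+1}$ let
\[
W(\ybf)=\sum_{i<j}(y_i-y_j)^2=(n+1)s_2(\ybf)-s_1(\ybf)^2 .
\]
For $\ubf\in\reals^n$ we have $W(\onebf-\ubf,1)=W(\ubf,0)=(n+1)q(\ubf)$. Apply~\eqref{eq:scale} to $W^m$ in $n+1$ variables, substitute $\wbf=\onebf-\ubf$, and use Lemma~\ref{lem:cube}. The result is
\begin{equation}\label{eq:variance}
M_n(m)=\frac{n+2m+1}{(n+1)^{m+1/2}}\int_{[0,1]^{n+1}}W(\ybf)^m\,d\ybf .
\end{equation}
Expand $W^m$ into products of $m$ squared differences, and group the products by the set of indices that they involve. Such a set has some size $r$ with $2\le r\le2m$. Its contribution to the integral is a positive rational number $\gamma_{m,r}$ depending only on $m$ and $r$. Hence
\[
\int_{[0,1]^{n+1}}W(\ybf)^m\,d\ybf=\sum_{r=2}^{2m}\gamma_{m,r}\binom{n+1}{r}.
\]
The right side is a polynomial in $n$ of degree $2m$ that is divisible by $n(n+1)$. Let $p_m$ be the quotient, and substitute into~\eqref{eq:variance}. The polynomials $p_1,\dots,p_4$ are evaluated in the appendix.
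\end{proof}

For any fixed $m\ge1$, the values of~\eqref{eq:single} at $n=1,\dots,2m-1$ now determine $p_m$ by interpolation. The proof also shows that $p_m(n)$ is the $m$th moment of the sample variance $W/(n(n+1))$ of $n+1$ independent uniform variables on $[0,1]$. A connection between this statistic and the projected cube is already known; Osan uses it to find the distribution for four observations~\cite{Osan}.

\section{Conclusion}

Measuring coordinates from the smallest one turns each even moment of $\vor(A_n)$ into a polynomial integral over $[0,1]^n$. Expanding there gives the single sum~\eqref{eq:single}. The scaling identity~\eqref{eq:scale} leads one dimension down to the formula of~\cite{MSVC}, and one dimension up to the closed forms.

\appendix[The polynomials $p_1,\dots,p_4$]

Let $\ybf$ be uniform on $[-1,1]^{n+1}$ and let $E$ denote expectation. As $W$ is quadratic and depends only on differences,
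\[
p_m(n)=\frac{E\,W^m}{4^m\,n(n+1)},\qquad W=ns_2-T,\qquad T=2\sum_{i<j}y_iy_j .
\]
Let $[\lambda_1,\dots,\lambda_r]$ be the sum of $y_{i_1}^{2\lambda_1}\cdots y_{i_r}^{2\lambda_r}$ over ordered $r$-tuples of distinct indices, so that
\begin{equation}\label{eq:bracket}
E[\lambda_1,\dots,\lambda_r]=\frac{(n+1)\,n\cdots(n+2-r)}{(2\lambda_1+1)\cdots(2\lambda_r+1)} .
\end{equation}
Multiplying a bracket by $s_2$ gives the sum of the brackets obtained by raising one entry by $1$ or by appending a $1$. For example, $s_2[1,1]=2[2,1]+[1,1,1]$.

A monomial with an odd exponent has mean zero, as do its products with powers of $s_2$. Write $\equiv$ for equality up to such monomials. View $y_iy_j$ as an edge joining $i$ and $j$. A product of edges survives precisely when all vertex degrees are even. With one to four edges, the possibilities are a double edge, a triangle, a pair of double edges (equal, adjacent or disjoint), and a quadrilateral. Counting the orders of the edges gives
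\[
T\equiv0,\qquad T^2\equiv2[1,1],\qquad T^3\equiv8[1,1,1],\qquad T^4\equiv8[2,2]+48[2,1,1]+60[1,1,1,1].
\]
For instance, four given vertices carry three pairs of disjoint double edges and three quadrilaterals, so the last coefficient is $2^4(3\cdot6+3\cdot24)/4!=60$. The binomial theorem now gives
\begin{align*}
W&\equiv n[1],\\
W^2&\equiv n^2[2]+(n^2+2)[1,1],\\
W^3&\equiv n^3[3]+(3n^3+12n)[2,1]+(n^3+6n-8)[1,1,1],\\
W^4&\equiv n^4[4]+(4n^4+24n^2)[3,1]+(3n^4+24n^2+8)[2,2]\\
&\qquad+(6n^4+60n^2-96n+48)[2,1,1]+(n^4+12n^2-32n+60)[1,1,1,1].
\end{align*}
By~\eqref{eq:bracket},
\begin{align*}
4p_1&=\frac13,\qquad\qquad 16p_2=\frac n5+\frac{n^2+2}{9},\\
64p_3&=\frac{n^2}{7}+\frac{3n^3+12n}{15}+\frac{(n-1)(n^3+6n-8)}{27},\\
256p_4&=\frac{n^3}{9}+\frac{4n^4+24n^2}{21}+\frac{3n^4+24n^2+8}{25}+\frac{(n-1)(6n^4+60n^2-96n+48)}{45}\\
&\qquad+\frac{(n-1)(n-2)(n^4+12n^2-32n+60)}{81}.
\end{align*}
Collecting terms over the denominators $3$, $45$, $945$ and $14175$ gives the polynomials in Theorem~\ref{thm:closed}.

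\end{document}
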